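# Exact Robust Path Integral Control of Bounded Trackable Systems at a Cost Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Path Integral Control (RMPPI) places a tracking controller inside its importance sampler. Its rollouts ignore future disturbances, and its guarantee assumes a bound on the sampling error. We show that a tracking controller is enough to remove both limitations on a bounded state space. We assume Lipschitz costs, which may be nonconvex, and a known feedback of bounded gain that tracks every trajectory exponentially under a common disturbance. Control effort is measured by relative entropy from a Gaussian prior. Disturbances may enter through any channel, and are either random or chosen by an entropy-penalized adversary. We construct a sampler whose output has *exactly* the law of the optimal feedback policy. Its expected number of simulator calls per control step is at most $\exp(P^{O(1)})$, where $P$ depends only on the tracking constants, the cost slope, the diameter and the temperatures. The bound has no other dependence on dimension. It is also independent of the horizon, which is undiscounted and may be infinite. A lower bound of $\exp(\Omega(P))$ shows that exponential dependence on $P$ is unavoidable. The result is a complexity theorem, and its constants are too large for real-time use.

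## I. Introduction

A vehicle near its dynamic limit should choose each input knowing that it will be disturbed later, and that it will be able to react. Model Predictive Path Integral Control (MPPI) [2] does not solve this problem. When disturbances do not enter through the control channel, the optimal cost is no longer a single path integral. It is an expectation nested once per time step.

Gandhi, Vlahov, Gibson, Williams and Theodorou [1] handle disturbances with RMPPI. They simulate a real and a nominal system with the same noise, connect the two by a tracking controller, and correct for the feedback with importance weights. Their bound on free energy growth contains a tracking term and a separate, assumed, sampling error. This raises a question: *can the tracking controller itself control the sampling error, for the problem that includes the future disturbances?*

For bounded systems with Lipschitz costs and a known exponential tracking controller (Assumption 1), we show that the error can be made zero. The contributions are the following.

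**1.)** We extend the augmented system of [1] to a cascade of nominal systems, each tracking the next. This rewrites the control problem exactly as one with exponentially fading memory, even when the plant is open-loop unstable.

**2.)** We sample the optimal entropy-regularized robust feedback exactly, at any positive temperature. The expected number of simulator calls is independent of the horizon, and depends on dimension only through the constants of Assumption 1. Bounded unbiased estimates of free energy differences have the same cost (Theorem 1).

**3.)** We show that the cost must be exponential in those constants, and that without contraction it can be exponential in the horizon (Theorem 2).

Section II discusses earlier work. Section III defines the problem and the architecture. Section IV proves the main theorem, and Section V gives examples and the lower bound.

## II. Related Works

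Path integral control [3] and its risk-sensitive form [4] need a matching condition between noise and control. Recent finite-sample analyses of MPPI bound its approximation error or establish closed-loop stability [5]–[7], and feedback has been used to improve its sample efficiency [8]. Our target is different: it is the optimal feedback of the disturbed problem.

Among planners whose cost does not depend on the state space, sparse sampling [9] is exponential in the effective horizon. For discounted entropy-regularized problems, SmoothCruiser [10] reaches accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ calls; see [11], [12] for later developments. Unbiased estimators of nested expectations [13] have cost exponential in the depth. Random meshes [14], [15] avoid this growth but need well-behaved transition densities, a severe restriction in high dimension [16]. Our systems are undiscounted and need not have transition densities. We know of no earlier exact sampler with horizon-independent cost for them.

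Several ingredients are borrowed. The augmented pair and its weights come from [1], sharing samples across a time step from [14], [15], and linearizing around a rough value estimate from [10]. Reductions to fading memory and coupling by feedback are used in ergodic theory [17], [18]. Our pair walk resembles the couplings and regenerations for chains with long memory in [19], [20]. We also use Bernoulli factories [21], [22], the Poisson estimator [23], and subcritical branching as in [24]. Factories were applied to Gibbs sampling from noisy values in [25] and to regeneration in [26]. To our knowledge, the cascade and Theorem 1 are new.

## III. Mathematical Background

Consider the system
$$x_{t+1}=f_t(x_t,v_t,w_t),\qquad x_t\in X,\quad v_t\in\mathbb R^m, \tag{1}$$
with state costs $q_0,\dots,q_T$. The control prior is $p=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The disturbances are modeled as independent with law $\mu$. All spaces are standard Borel and all maps are Borel.

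A *simulator call* is one evaluation of $f_t$, of $q_t$ or of the tracking controller below, or one draw from $\mu$. We assume exact real arithmetic and ideal random numbers.

**Robust Free Energy:** Write $M_c[Y]=c^{-1}\log\mathbb E e^{cY}$ and $M_0[Y]=\mathbb EY$. Fix a temperature $\lambda>0$ and a disturbance penalty $\theta\in(0,\infty]$. Set $F_T=q_T$ and
$$Q_t(x,v)=M_{1/\theta}^{w\sim\mu}\big[F_{t+1}(f_t(x,v,w))\big],\qquad F_t(x)=q_t(x)+M_{-1/\lambda}^{v\sim p}\big[Q_t(x,v)\big]. \tag{2}$$
Without disturbances, $F_0$ is the free energy of [1], [2]. The optimal policy is
$$\pi_t^*(dv\mid x)\propto e^{-Q_t(x,v)/\lambda}\,p(dv).$$
Let the actual disturbance have any conditional laws $\nu_t$, depending on the past and on $v_t$, with $\nu_t=\mu$ if $\theta=\infty$. Then $\pi=\pi^*$ guarantees
$$\mathbb E\Big[\sum_{t\le T}q_t(x_t)+\lambda\sum_{t<T}\mathrm{KL}(\pi_t\|p)\Big]\le F_0(x_0)+\theta\,\mathbb E\sum_{t<T}\mathrm{KL}(\nu_t\|\mu), \tag{3}$$
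and no causal policy achieves a smaller constant than $F_0(x_0)$. Both facts follow by summing the Gibbs variational inequalities
$$\mathbb E_{\nu_t}F_{t+1}\le Q_t+\theta\,\mathrm{KL}(\nu_t\|\mu),\qquad F_t\le q_t+\mathbb E_{\pi_t}Q_t+\lambda\,\mathrm{KL}(\pi_t\|p),$$
each of which is an equality at the corresponding exponential tilt.

**Tracking Controller:** Given a feedback $k_t(x,x^*)$, the augmented system is
$$x^*_{t+1}=f_t(x^*_t,v_t,w_t),\qquad x_{t+1}=f_t\big(x_t,v_t+k_t(x_t,x_t^*),w_t\big). \tag{4}$$
Both copies are simulated. Unlike in [1], they receive the same disturbance.

**Assumption 1.** There are known $a,b\ge0$ and $\gamma\in[1/2,1)$ with the following property. For every starting time $s$, all $x_s,x_s^*\in X$, and all input and disturbance sequences, (4) satisfies
$$|q_t(x_t)-q_t(x_t^*)|\le\lambda a\gamma^{t-s},\qquad |\Sigma^{-1/2}k_t(x_t,x_t^*)|\le b\gamma^{t-s}\qquad(t\ge s).$$

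For example, suppose that $X$ has diameter $D_X$ in a metric $d$, and that (4) gives $d(x_t,x_t^*)\le K\gamma^{t-s}d(x_s,x_s^*)$. Suppose also that each $q_t$ is $L_q$-Lipschitz and $|\Sigma^{-1/2}k_t|\le L_kd$. Then Assumption 1 holds with $a=L_qKD_X/\lambda$ and $b=L_kKD_X$.

Throughout, we set
$$c=\frac\lambda\theta,\qquad P=\frac{2(1+a+b+c)}{1-\gamma}\ge4,\qquad\Lambda=P^4,\qquad\tau=\sqrt\gamma. \tag{5}$$
A constant is *admissible* if it depends only on $a,b,c,\gamma$ and is at most $\exp(P^{O(1)})$, with an absolute exponent. The letter $A$ denotes admissible constants and may change from line to line. In the construction and proofs we rescale so that $\lambda=1$ and $\Sigma=I$, and we call the current time $0$.

**Architecture:** The sampler is described in terms of three objects.

*1) Cascade of Nominal Systems.* Fix a state $\bar x\in X$. A *history* of length $t$ is $h=(x;\sigma_0,\dots,\sigma_{t-1})$, where $x\in X$ and each symbol $\sigma_s=(\xi_s,w_s)$ consists of an input and a disturbance. We write $h\sigma$ for $h$ extended by $\sigma$.

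A history drives several copies of (1). The real copy $y^{-1}$ starts from $x$ at time $0$. At each time $r\ge0$, a new nominal copy $y^r$ starts from $\bar x$. At time $t$, copy $r\in\{-1,\dots,t\}$ receives the disturbance $w_t$ and the input
$$\xi_t+\sum_{i=r}^{t-1}k_t(y^i_t,y^{i+1}_t).$$
Each copy therefore tracks the next younger one. Define $x(h)=y_t^{-1}$ and
$$\kappa(h)=\sum_{i=-1}^{t-1}k_t(y_t^i,y_t^{i+1}),\qquad g(h)=q_t(x(h))-q_t(\bar x).$$
Computing these takes at most $(t+2)^2$ simulator calls.

*2) Importance Sampling.* The real input is $v=\xi+\kappa(h)$, so the prior on $\xi$ is $p_h=\mathcal N(-\kappa(h),I)$. Its density relative to $p$ is
$$\exp\big(-\langle\kappa(h),\xi\rangle-|\kappa(h)|^2/2\big), \tag{6}$$
which is the weight of [1, Lemma 2]. For a bounded function $W$ on histories, put
$$Q^W(h;\xi)=M_c^{w\sim\mu}\big[W(h(\xi,w))\big],\qquad\mathcal TW(h)=M_{-1}^{\xi\sim p_h}\big[Q^W(h;\xi)\big].$$
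Let $\bar h_t$ be the history that starts at $\bar x$ and repeats one fixed symbol $t$ times. Define
$$V(h)=F_t(x(h))-F_t(x(\bar h_t)).$$
Writing $\doteq$ for equality up to a function of the length, (2) becomes $V\doteq g+\mathcal TV$.

*3) Tilted Kernels.* Let $\pi^W$ be the law of $\xi$ proportional to $e^{-Q^W}p_h$. Let $\nu^W$ be the law of $w$ given $\xi$ proportional to $e^{cW}\mu$. Denote their joint law by $\Pi^W_h$, and its density relative to $p_h\otimes\mu$ by $D^W(h;\sigma)$. Write $\Pi^Wu(h)=\int u(h\sigma)\,\Pi^W_h(d\sigma)$. Direct differentiation gives
$$\frac d{ds}\mathcal T(W+su)=\Pi^{W+su}u,\qquad\frac{d^2}{ds^2}\mathcal T(W+su)=\mathcal B^{W+su}(u), \tag{7}$$
where
$$\mathcal B^W(u)=c\,\Pi^W(u^2)-(1+c)\,\pi^W\big((\nu^Wu)^2\big)+(\Pi^Wu)^2.$$
At length $T$, we set $\mathcal T$, $\Pi^W$ and $\mathcal B^W$ to zero.

If $h=(x)$ and $(\xi,w)\sim\Pi_h^V$, then $\xi+\kappa(h)$ has law $\pi_0^*(\cdot\mid x)$. The task is thus to sample $\Pi^V_h$.

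## IV. Theoretical Guarantee for the Exact Sampler

We prove six lemmas and then the main theorem. The plan is to approximate $V$ to a fixed accuracy on a random mesh, and to remove the remaining error by a subcritical recursion.

Write $h\sim_jh^*$ if the two histories have the same length $t\ge j$ and share their last $j$ symbols. Any two histories of equal length satisfy $h\sim_0h^*$. Put
$$\Delta u=u(h)-u(h^*),\qquad[u]=\sup_{j,\ h\sim_jh^*}\tau^{-j}|\Delta u|,\qquad\|u\|=\max\{\sup|u|,[u]\}.$$

**Fading Memory:** The first lemma is the only place where Assumption 1 is needed.

**Lemma 1.** *We have $|\kappa|,|g|\le P$. If $h\sim_jh^*$, then $|\Delta\kappa|,|\Delta g|\le P\gamma^j$.*

*Suppose that $|\Delta Y|\le\Lambda\gamma^j$ for all pairs $h\sim_jh^*$ of some length, and that $Y\doteq g+\mathcal TY$ at smaller lengths. Then the same bound holds at all smaller lengths. In particular, $|\Delta V|\le\Lambda\gamma^j$ and $\|V\|\le\Lambda$.*

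*Proof.* The pair $(y^i,y^{i+1})$ follows (4) from time $i+1$. So the $i$th term of $\kappa$ has norm at most $b\gamma^{t-i-1}$. Likewise, the $i$th term of
$$g=\sum_{i=-1}^{t-1}\big(q_t(y_t^i)-q_t(y_t^{i+1})\big)$$
is at most $a\gamma^{t-i-1}$ in absolute value.

Copy $r\ge0$ depends only on $\sigma_r,\dots,\sigma_{t-1}$. If $h\sim_jh^*$, the terms with $i\ge t-j$ therefore agree. Summing the other terms proves the first claims.

For the claim on $Y$, use backward induction. The bound at length $t+1$ gives $|\Delta Q^Y|\le\Lambda\gamma^{j+1}$ for each $\xi$, and shows that $Q^Y(h^*;\cdot)$ has oscillation at most $\Lambda$. Recall that
$$\mathcal TY(h)=\min_\pi\big\{\mathbb E_\pi Q^Y(h;\xi)+\mathrm{KL}(\pi\|p_h)\big\}.$$
The minimizer $\pi$ for $h^*$ has $\mathrm{KL}(\pi\|p_{h^*})\le\Lambda$. The variational inequality with linear test functions then gives $|\mathbb E_\pi\xi+\kappa(h^*)|\le\sqrt{2\Lambda}$. Hence
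$$\mathrm{KL}(\pi\|p_h)-\mathrm{KL}(\pi\|p_{h^*})\le|\Delta\kappa|\sqrt{2\Lambda}+|\Delta\kappa|^2/2.$$
Use $\pi$ as a candidate at $h$, and then exchange $h$ and $h^*$. This gives
$$|\Delta Y|\le\big(P+\gamma\Lambda+\sqrt2P^3+P^2/2\big)\gamma^j\le\Lambda\gamma^j,$$
because $(1-\gamma)\Lambda\ge2P^3$. Finally, $V\doteq g$ at length $T$, and $V(\bar h_t)=0$. ∎

**Bounded Unbiased Estimates:** We use the following theorem of Huber [22]. Given independent coins of unknown bias $z$, and known $C\ge1$ and $\eta>0$ with $Cz\le1-\eta$, one can generate a coin of bias exactly $Cz$ with at most $9.5\,C/\eta$ expected tosses.

**Lemma 2.** *Let $-R\le z_0<z_1\le R$ and $\delta>0$. Given independent copies of $Z\in[-R,R]$ with mean $z\in[z_0+\delta,z_1-\delta]$, one can generate a $\{z_0,z_1\}$-valued variable with mean $z$ from $O((R/\delta)^3)$ copies in expectation.*

*Proof.* One copy yields a coin of bias $(z+R)/(2R)$. Multiply the bias by $2R/(z_1+R)$, take the complement, and multiply by $(z_1+R)/(z_1-z_0)$. The resulting bias is $(z_1-z)/(z_1-z_0)$. Output $z_0$ on heads and $z_1$ on tails. Both multiplications have slack at least $\delta/(2R)$, and the product of the two factors is at most $R/\delta$. ∎

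An *oracle of range $R$* for a function $u$ answers two kinds of query, using fresh randomness each time:

- Given $h$, it returns an unbiased estimate of $u(h)$ bounded by $R$.
- Given $h\sim_jh^*$, it returns an unbiased estimate of $\Delta u$ bounded by $R\tau^j$.

The function may have extra parameters, such as $\xi$ or $w$. These are held fixed in $\Delta u$, and all bounds are uniform in them.

We charge $(t+2)^2$ simulator calls whenever a procedure visits a history of length $t$. A procedure has *cost* $C$ if its expected charge on every input of length $t$ is at most $C(t+2)^2$. We write $C_u$ for the cost of the oracle for $u$. Whether a subroutine is called is decided before its randomness is drawn, so expected costs combine by Wald's identity.

Lemma 2 has two consequences.

- *Range reduction.* If $\|u\|\le R'$ is known, an oracle of range $R\ge 2R'$ gives one of range $2R'$, using $O((R/R')^3)$ queries. For difference queries, $[u]\le R'$ suffices.
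- *Coins.* An estimate bounded by $R\ge1$, with mean in $[\delta,1-\delta]$, gives a coin with that bias, using $O((R/\delta)^3)$ queries.

**Lemma 3.** *Let $W$ have an oracle of range $5\Lambda$, and let $u$ have one of range $1$. Then $\mathcal TW$ and $D^W$ have oracles of range $A$ and cost $A(1+C_W)$. Also, $\mathcal B^W(u)$ has an oracle of range $A$ and cost $A(1+C_W+C_u)$. At length $t$, these query $W$ and $u$ only at length $t+1$.*

*Proof.* We give four rules for functions $\phi,\psi$ with oracles of range $R\ge1$. A star denotes evaluation at $h^*$.

(a) *Sums and products.* Use independent queries and $\Delta(\phi\psi)=\psi\,\Delta\phi+\phi^*\Delta\psi$.

(b) *Exponentials.* Draw $I\sim\mathrm{Poisson}(2R)$ and independent estimates $\hat\phi_i$. Then
$$e^R\prod_{i=1}^I\frac{\hat\phi_i+R}{2R}$$
lies in $[0,e^R]$ and has mean $e^\phi$. For differences, draw $s$ uniformly in
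$$\Delta e^\phi=\Delta\phi\int_0^1e^{s\phi+(1-s)\phi^*}ds.$$
The range is $Re^R$, and the expected number of queries is $O(R)$.

(c) *Reciprocals.* Suppose $\phi\ge\delta>0$, and put $y=\delta/(4R)$. The number $z=(1-\phi/(2R))/(1-y)$ lies in $[1/2,1-y]$, so we can generate coins of bias $z$. Draw $I\ge0$ with $\Pr(I=i)=y(1-y)^i$. Output $2/\delta$ if $I$ such coins all show heads, and $0$ otherwise. The mean is
$$\frac1{2R}\sum_{i\ge0}\Big(1-\frac\phi{2R}\Big)^i=\frac1\phi.$$
For differences, use $\Delta(1/\phi)=-\Delta\phi/(\phi\phi^*)$. The range and the expected number of queries are polynomial in $R$ and $1/\delta$.

(d) *Integrals.* To integrate a parameter against $\mu$ or a uniform law, sample it. The same works for $p_h$, except that a difference query also involves $p_h-p_{h^*}$. Put $e=\kappa(h^*)-\kappa(h)$. For bounded $\varphi$ and a standard Gaussian $G$,
$$\int\varphi\,d(p_h-p_{h^*})=\int_0^1\mathbb E\big[\varphi(-\kappa(h^*)+se+G)\langle e,G\rangle\big]ds=\mathbb E[Z\varphi(\xi')]. \tag{8}$$
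To generate $(Z,\xi')$ when $e\ne0$, draw $s$ uniformly and draw $G$ from the Gaussian law reweighted by $|\langle e,G\rangle|$. Its component along $e$ is then a Rayleigh variable with a random sign. Set $\xi'=-\kappa(h^*)+se+G$ and $Z=\sqrt{2/\pi}\,|e|\operatorname{sign}\langle e,G\rangle$. Lemma 1 gives $|Z|\le P\tau^j$, so the range grows by a factor of at most $1+P$.

Now apply these rules to the identity
$$M_c[Y]=\int_0^1\frac{\mathbb E[Ye^{scY}]}{\mathbb E[e^{scY}]}\,ds,$$
which holds for every real $c$. It gives an oracle of admissible range for $Q^W$. Since $\|Q^W\|\le5\Lambda$, we reduce that range to $10\Lambda$.

The same identity then gives $\mathcal TW$. The densities of $\pi^W$ and $\nu^W$, and hence $D^W$ and $\mathcal B^W(u)$, take a fixed number of further operations. Rule (b) is applied only to ranges polynomial in $P$, and every denominator is at least $1/A$. All constants are therefore admissible. ∎

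**Summing over the Future:** Iterating Lemma 3 over time would give a cost exponential in $T$. The next lemma sums the linearized recursion with a single query.

**Lemma 4.** *There are $A_1\ge1$ and $\beta<1$, with $A_1$ and $1/(1-\beta)$ admissible, such that the following holds. If $\|W\|\le5\Lambda$ and $\Pi=\Pi^W$, then*
$$[\Pi^nu]\le A_1\beta^n[u]. \tag{9}$$
*Suppose also that $W$ has an oracle of range $5\Lambda$, and that difference queries for $u$ have range $R$. Then difference queries for $\sum_{n\ge0}\Pi^nu$ can be answered with range $A_1R$ and cost $A_1(1+C_W+C_u)$. An answer at length $t$ makes at most one query to $u$, at a length of at least $t$.*

*Proof.* For (9), regard exact evaluation of $W$ as its oracle. Choose an admissible $A_0$ with $1/A_0\le D^W\le A_0$. We can sample $\Pi_h$ by proposing from $p_h\otimes\mu$ and accepting with a coin of bias $D^W/(2A_0)$.

Let $h\sim_jh^*$ have length $t<T$. We give two representations of $\Delta(\Pi u)$.

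*Near pairs.* We have
$$\Pi_h-\Pi_{h^*}=(\Delta D^W)\,p_h\otimes\mu+D^W(h^*;\cdot)\,(p_h-p_{h^*})\otimes\mu.$$
Choose one of the two terms by a fair coin, and apply Lemma 3 and (8). This generates $(Z,\sigma')$ such that $\mathbb E[Z\varphi(\sigma')]=\int\varphi\,d(\Pi_h-\Pi_{h^*})$ and $|Z|\le A'\tau^j$, with $A'$ admissible. The signed measure has total mass zero, so
$$\Delta(\Pi u)=\mathbb E_{\sigma\sim\Pi_h}\big[u(h\sigma)-u(h^*\sigma)\big]+\mathbb E\big[Z\,\big(u(h^*\sigma')-u(\bar h_{t+1})\big)\big]. \tag{10}$$

*Far pairs.* Take the unit Gaussian centered midway between the means of $p_h$ and $p_{h^*}$. Condition its centered component along the line joining those means to lie in $[-1,1]$, using any line if they coincide. Let $\chi$ be the product of this law with $\mu$. The means are at most $P$ apart, so $\chi$ has an explicit density of at most $2e^{P^2}$ relative to both $p_h\otimes\mu$ and $p_{h^*}\otimes\mu$.

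Set $\eta=e^{-P^2}/(4A_0)$. The density of $\Pi_h-\eta\chi$ relative to $p_h\otimes\mu$ lies in $[1/(2A_0),A_0]$. Rejection with coins therefore samples $\sigma_1\sim(\Pi_h-\eta\chi)/(1-\eta)$. It likewise samples $\sigma_2$ for $h^*$. Then
$$\Delta(\Pi u)=\eta\,\mathbb E_{\sigma\sim\chi}\big[u(h\sigma)-u(h^*\sigma)\big]+(1-\eta)\,\mathbb E\big[u(h\sigma_1)-u(h^*\sigma_2)\big]. \tag{11}$$

In both (10) and (11), the first term involves a pair of index $j+1$ and the second a pair of index $0$.

*Weights.* Let $J$ be the least positive integer with $4A'\tau^J\le1-\tau$. Since $1-\tau\ge1/P$, we have $J\le P^{O(1)}$. Define $\omega_0=1$ and
$$\omega_j=1-\tfrac12(\eta/2)^{J-j}\quad(1\le j\le J),\qquad\omega_j=\tfrac12\tau^{j-J}\quad(j\ge J).$$
Then $\tau^j/2\le\omega_j\le\tau^{j-J}$. Put $\beta=1-\frac12\min\{1-\tau,(\eta/2)^J\}$. For $j\ge J$,
$$\omega_{j+1}+A'\tau^j\omega_0=(\tau+2A'\tau^J)\,\omega_j\le\beta\omega_j.$$
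For $j<J$,
$$\eta\omega_{j+1}+(1-\eta)\omega_0=1-(\eta/2)^{J-j}\le\omega_j-\tfrac12(\eta/2)^J\le\beta\omega_j.$$

*The pair walk.* Use (10) if $j\ge J$ and (11) otherwise. In either case, term $i\in\{1,2\}$ has a multiplier $Z_i$ with a known bound $z_i$, and a pair of index $j_i$. We have just shown that $\sum_iz_i\omega_{j_i}\le\beta\omega_j$.

Select term $i$ with probability $z_i\omega_{j_i}/(\beta\omega_j)$, move to its pair, and set $S=Z_i/z_i$. With the remaining probability, stop with $S=0$. Also stop with $S=0$ if a step is attempted from length $T$. Always $|S|\le1$. If $(h_n,h_n^*)$ is the pair after $n$ steps and $j(n)$ is its index, iteration gives
$$\Delta(\Pi^nu)=\omega_j\beta^n\,\mathbb E\left[S_1\cdots S_n\,\frac{u(h_n)-u(h_n^*)}{\omega_{j(n)}}\right]. \tag{12}$$
This proves (9) with the constant $2\tau^{-J}$.

For the sum, draw $n$ with probability $(1-\beta)\beta^n$, run $n$ steps, and query $u$ at the last pair. Return $\omega_j/(1-\beta)$ times the resulting estimate of the bracket in (12). This is unbiased and bounded by $2\tau^{-J}R\tau^j/(1-\beta)$.

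Every visited length is at most $t+n$, and $(t+n+2)^2\le(n+1)^2(t+2)^2$. Since $\mathbb E(n+1)^3$ is admissible, the cost bound follows. ∎

**A Mesh of Nominal Trajectories:** Fading memory lets rollouts recombine. For a history of length $t\ge L$, let $\lfloor h\rfloor_L$ keep the last $L$ symbols of $h$ and otherwise agree with $\bar h_t$. For $t<L$, set $\lfloor h\rfloor_L=h$.

**Lemma 5.** *For $0<\varepsilon\le1/2$, there is a procedure of cost $\exp\big((P+\log(1/\varepsilon))^{O(1)}\big)$ that returns $\hat V(h)\in[-\Lambda,\Lambda]$ with $\mathbb E|\hat V(h)-V(h)|\le\varepsilon$ and $\hat V(\bar h_t)=0$.*

*Proof.* Let $h$ have length $t$.

*Shortening the horizon.* For $t+H\le T$, let $Y_s$ solve $Y_s=g+\mathcal TY_s$ with terminal value $g+s(V-g)$ at length $t+H$, where $s\in[0,1]$. Lemma 1 gives $[Y_s]\le\Lambda$. Subtracting a function of the length does not change $\Pi^{Y_s}$, so (9) applies. By (7), at length $t$ we have $\partial_sY_s=(\Pi^{Y_s})^H(V-g)$. Writing $Y=Y_0$, we obtain
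$$|\Delta(V-Y)|\le2\Lambda A_1\beta^H\quad\text{at length }t. \tag{13}$$
Choose the least $H$ that makes this at most $\varepsilon/4$. Set $\zeta=\varepsilon/(80H)$, and choose the least $L$ with $\Lambda\gamma^L\le\zeta$. If $t+H>T$, stop the recursion at $T$ instead. In that case $Y\doteq V$.

*The mesh.* At each stage $s$, draw $n$ inputs $\xi^i_s\sim p$ and $n$ disturbances $w^l_s\sim\mu$, all independent. Put $\mathcal S_t=\{h,\bar h_t\}$ and
$$\mathcal S_{s+1}=\big\{\lfloor h'(\xi_s^i,w_s^l)\rfloor_L:\ h'\in\mathcal S_s,\ i,l\le n\big\}.$$
Then $|\mathcal S_s|\le2n^{2L}$, and $\mathcal S_s$ is independent of the samples of stage $s$.

At $h'\in\mathcal S_s$, let $m_i$ be the weight (6) of $\xi_s^i$, capped at $B=e^{P^2+\Lambda}/\zeta$. For a function $u$, let $\hat Q_i$ be $M_c$ of $u(h'(\xi^i_s,w))$ under the empirical law of the $w^l_s$. Define
$$\hat{\mathcal T}u(h')=-\log\frac{\sum_im_ie^{-\hat Q_i}}{\sum_im_i}.$$
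Start with $\hat Y=g$ at the last stage, and compute $\hat Y=g+\hat{\mathcal T}(\hat Y\circ\lfloor\cdot\rfloor_L)$ backward on the mesh. Return $\hat Y(h)-\hat Y(\bar h_t)$, clipped to $[-\Lambda,\Lambda]$.

*The error.* The operator $\hat{\mathcal T}$ is monotone and commutes with constants, so it is nonexpansive in the supremum norm. Hence $E_s=\max_{\mathcal S_s}|\hat Y-Y|$ satisfies
$$E_s\le E_{s+1}+\zeta+\max_{\mathcal S_s}|\hat{\mathcal T}Y-\mathcal TY|. \tag{14}$$
Condition on $\mathcal S_s$, fix $h'\in\mathcal S_s$, and shift $Y$ at length $s+1$ into $[0,\Lambda]$. Apply Hoeffding's inequality to two groups of averages.

- The map $y\mapsto(e^{cy}-1)/c$, read as $y$ when $c=0$, sends $[0,\Lambda]$ into $[0,\Lambda e^{c\Lambda}]$ and has a $1$-Lipschitz inverse. So each $\hat Q_i$ is within $\zeta$ of $Q^Y(h';\xi^i_s)$, except with probability $2e^{-n\zeta^2/A}$.
- The averages of $m_ie^{-Q^Y(h';\xi^i_s)}$ and of $m_i$ have terms in $[0,B]$. Without the cap, their means would be $e^{-\mathcal TY(h')}\ge e^{-\Lambda}$ and $1$. The uncapped weight has second moment at most $e^{P^2}$, so capping changes each mean by at most $e^{P^2}/B=\zeta e^{-\Lambda}$. Each average therefore has relative error at most $2\zeta$, except with probability $2e^{-n\zeta^4/A}$.

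Outside these events, $|\hat{\mathcal T}Y-\mathcal TY|\le9\zeta$ at $h'$. The probability of a failure anywhere on the mesh is at most
$$2Hn^{2L}(2n+4)e^{-n\zeta^4/A}.$$
This is below $\varepsilon/(8\Lambda)$ for some $n$ polynomial in $A$, $\Lambda$, $L$ and $1/\zeta$.

If there is no failure, (14) gives $E_t\le10H\zeta=\varepsilon/8$. With (13), the mean error is at most $\varepsilon/4+\varepsilon/4+2\Lambda\cdot\varepsilon/(8\Lambda)\le\varepsilon$.

The procedure visits $O(Hn^{2L+2})$ histories of length at most $t+H$. Each of $L$, $\log n$ and $\log H$ is polynomial in $P+\log(1/\varepsilon)$, which gives the cost. ∎

**Removing the Remaining Error:** The *mean* of the mesh output is a deterministic function close to $V$. We linearize around it. The nonlinear remainder is quadratically small, so it rarely has to be evaluated.

**Lemma 6.** *The function $V$ has an oracle of range $5\Lambda$ and admissible cost.*

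*Proof.* We first fix the constants. Suppose that $W$ has an oracle of range $4\Lambda$ and $U$ has one of range $\rho\le1$. By (7),
$$\mathcal R(U):=\mathcal T(W+U)-\mathcal TW-\Pi^WU=\rho^2\int_0^1(1-s)\,\mathcal B^{W+sU}(U/\rho)\,ds.$$
By Lemma 3, $\mathcal R(U)$ has an oracle of range $A_2\rho^2$ and cost $A_2(1+C_W+C_U)$. Here $A_2\ge1$ is admissible and *does not depend on $\rho$*. Set
$$\rho=\frac1{4A_1^2A_2^2},$$
and let $\ell$ be the least integer with $4\Lambda(1+A_1)\tau^\ell\le\rho/(4A_1)$. Then $\ell\le P^{O(1)}$.

*The approximation.* Apply Lemma 5 with $\varepsilon=\gamma^\ell$. Define
$$W(h)=\mathbb E\,\hat V(\lfloor h\rfloor_\ell),\qquad U=V-W.$$
Then $U(\bar h_t)=0$ and $|U|\le2\Lambda\gamma^\ell$. Let $h\sim_jh^*$. If $j<\ell$, then $|\Delta U|\le4\Lambda\gamma^\ell\le4\Lambda\tau^\ell\tau^j$. If $j\ge\ell$, then $\Delta W=0$, so $|\Delta U|\le\Lambda\gamma^j\le\Lambda\tau^\ell\tau^j$. Thus
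$$\|U\|\le4\Lambda\tau^\ell,\qquad\|W\|\le2\Lambda.$$

A value query for $W$ takes one mesh run. A difference query takes two runs if $j<\ell$, and returns $0$ otherwise. This oracle has range $2\Lambda\tau^{-\ell}$, which we reduce to $4\Lambda$. Its cost $C_W$ is admissible.

*The residual.* Let $r=g+\mathcal TW-W$. Since $V\doteq g+\mathcal TV$, (7) gives
$$r\doteq U-\int_0^1\Pi^{W+sU}U\,ds.$$
By (9), $[r]\le(1+A_1)[U]\le\rho/(4A_1)$. Lemma 3 and range reduction therefore answer difference queries for $r$ with range $R_1=\rho/(2A_1)$, at an admissible cost $C_r$.

*The recursion.* We have $U\doteq r+\mathcal R(U)+\Pi^WU$, and hence
$$U\doteq\sum_{n\ge0}(\Pi^W)^n\big(r+\mathcal R(U)\big). \tag{15}$$
We show by backward induction on the length that $U$ has an oracle of range $\rho$ and cost
$$C_*=2A_1(2+C_W+C_r)+1+C_W.$$
Assume this at all lengths above $t$, which is vacuous for $t=T$. Then $\mathcal R(U)$ has an oracle of range $R_2=A_2\rho^2\le R_1$ at all lengths at least $t$.

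To answer a difference query for $r+\mathcal R(U)$, choose one of the two summands with probabilities proportional to $R_1$ and $R_2$. Query it, and divide by the probability of the choice. The result is unbiased and has range $R_1+R_2\le\rho/A_1$. The remainder $\mathcal R(U)$ is chosen with probability at most $R_2/R_1=2A_1A_2\rho$.

Lemma 4 and (15) now answer difference queries for $U$ at length $t$ with range $\rho$. A value query is a difference query against $\bar h_t$. The cost is at most
$$A_1(2+C_W+C_r)+2A_1^2A_2^2\rho\,(1+C_W+C_*)=C_*.$$
This closes the induction. Adding the oracles for $W$ and $U$ proves the lemma. ∎

**Exact Control at Constant Cost:** We return to the original units.

**Theorem 1.** *Let Assumption 1 hold, let $\lambda>0$ and $\theta\in(0,\infty]$, and define $P$ by (5). There is an absolute constant $C$ such that, for every $T$, every $t<T$ and all $x,x^*\in X$, each of the following can be generated with at most $\exp(P^C)$ expected simulator calls:*

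1. *an input with law exactly $\pi_t^*(\cdot\mid x)$;*
2. *a variable bounded by $2\lambda P^4$ with mean $F_t(x)-F_t(x^*)$;*
3. *a variable bounded by $2\lambda P^4$ with mean $\big(F_0(x)-\sum_{s\le T}q_s(\bar x)\big)/(T+1)$.*

*If the system and costs are given for all times and satisfy Assumption 1, then $\pi_t^*$ and $F_t(x)-F_t(x^*)$ converge as $T\to\infty$. Parts 1 and 2 hold for the limits. For every $T$, the limiting policy satisfies (3) with $F_0(x_0)$ replaced by $F_0(x_0)+2\lambda P^4$.*

*Proof.* Start the cascade at time $t$, with $h=(x)$. Lemmas 6 and 3 give an oracle for $D^V$. Rejection sampling, as in Lemma 4, produces $(\xi,w)\sim\Pi^V_h$. The input $\xi+\kappa(h)$ proves part 1.

For part 2, make a difference query for $V$ at the histories $(x)$ and $(x^*)$. Its mean is at most $\Lambda$ in absolute value, so its range can be reduced to $2\Lambda$.

The numerator in part 3 is the sum of $F_0(x)-F_0(\bar x)$ and the $T$ terms
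$$F_s(\bar x)-q_s(\bar x)-F_{s+1}(\bar x)=\lambda\,\mathcal TV(\bar h_0)+F_{s+1}(x(\bar h_1))-F_{s+1}(\bar x),$$
where the cascade on the right starts at time $s$. Lemmas 3 and 6 estimate each term with range $\lambda A$ at admissible cost. Each term is at most $\lambda\Lambda$ in absolute value, because every $F_s$ has oscillation at most $\lambda\Lambda$. Choose one of the $T+1$ terms uniformly and reduce the range.

Now let $T\to\infty$. By (13), $F_t(x)-F_t(\bar x)$ is uniformly Cauchy in $T$. So it converges uniformly, and $\pi_t^*$ converges in total variation.

Run the same procedures with no terminal time. With shared randomness, this run agrees with the run for horizon $T$ until a history reaches time $T$. Such a visit is charged $(T-t+2)^2$ calls. By Markov's inequality, it has probability at most $\exp(P^C)/(T-t+2)^2$, which tends to zero. The run therefore terminates almost surely, and its output law is the total variation limit of the finite-horizon laws. The bounded estimates converge in mean, and Fatou's lemma preserves the cost bound.

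Finally, the limiting relative free energies satisfy (2) up to constants. So on horizon $T$, the limiting policy is optimal for a terminal cost of oscillation at most $\lambda\Lambda$. Replacing that cost by $q_T$ loses at most the oscillation of their difference, which is at most $2\lambda\Lambda$. ∎

With fresh randomness at each step, the closed loop has exactly the optimal law. Guarantee (3) thus holds for the implemented controller, with no sampling error term. Algorithm 1 summarizes the controller.

> **Algorithm 1: One exact control step** (rescaled units)
>
> **Given:** $f,q,k,\mu$ and the constants $a,b,c,\gamma$. **Input:** the measured state $x$.
>
> 1. Start a cascade with $h=(x)$.
> 2. Draw $\sigma=(\xi,w)\sim p_h\otimes\mu$.
> 3. Toss a coin of bias $D^V(h;\sigma)/(2A_0)$, built from queries to $V=W+U$.
>    - Answer queries to $W$ by fresh mesh runs and range reduction.
>    - Answer queries to $U$ by a pair walk of geometric length. At its end, query $r$ or, with small probability, $\mathcal R(U)$.
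> 4. On tails, return to step 2. On heads, apply $v=\xi+\kappa(h)$.

## V. Results on Scope and Necessity

**Systems Covered:** Suppose that a model $\Phi$ and a feedback satisfy
$$\|\Phi(x,v+k(x,x^*))-\Phi(x^*,v)\|\le\gamma\|x-x^*\|,\qquad|\Sigma^{-1/2}k(x,x^*)|\le L_k\|x-x^*\|$$
in a Hilbert norm. Clamp the state to a bounded closed convex set $X$ by projection in that norm:
$$f(x,v,w)=\operatorname{Proj}_X\big(\Phi(x,v)+w\big).$$
The projection is nonexpansive and the common disturbance cancels. Assumption 1 therefore holds for all Lipschitz costs and every disturbance law. This includes every stabilizable linear system clamped in a Lyapunov norm. The plant may be unstable and underactuated, and its transition laws may be mutually singular.

Compact systems need no clamping. On the torus, consider the kicked rotor
$$y'=y+K\sin\varphi+v,\qquad\varphi'=\varphi+y'+w,$$
whose disturbance is unmatched. Take the feedback
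$$k=-K(\sin\varphi-\sin\varphi^*)-(y-y^*)-(\varphi-\varphi^*),$$
with the last two differences represented in $(-\pi,\pi]$. It merges the two copies in two steps, so Theorem 1 applies for every $K$ and all Lipschitz costs.

**Lower Bound:** A standard hidden-target argument limits any improvement.

**Theorem 2.** *Let $a\ge1$, $\gamma\in[1/2,1]$, $T\ge1$ and $G=a\sum_{i<T}\gamma^i$. There is a family of undisturbed problems with scalar input, diameter $1$ and $\lambda a$-Lipschitz costs, whose dynamics are $\gamma$-Lipschitz in the state, with the following property. Any algorithm that samples within total variation $1/4$ of $\pi_0^*$ on every member needs at least $e^G/64-1$ expected simulator calls on some member.*

*Proof.* Let $N=\lceil e^G\rceil$ and $X=\{se_i:0\le s\le1,\ i\le N\}\subset\mathbb R^N$, with the supremum norm. Split the input line into $N$ cells of equal prior mass. Start at $x_0=0$. Let $f_0$ send every state to $e_i$ when the input lies in cell $i$, and let $f_t(x,v)=\gamma x$ for $t\ge1$. The costs are $q_t(x)=-\lambda a\langle x,e_I\rangle$, for a hidden index $I$.

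The optimal first input lies in cell $I$ with probability $e^G/(e^G+N-1)\ge1/2$. The algorithm must therefore choose that cell with probability at least $1/4$. If it uses at most $n$ expected calls, then with probability at least $1/8$ it chooses the cell within $8n$ calls.

Each call tests at most one index. For uniformly random $I$, that probability is thus at most $(8n+1)/N$. Hence $n\ge N/64-1/8$. ∎

For $\gamma<1$, these problems satisfy Assumption 1 with $k=0$, and we may take $b=c=0$. If $T\ge1/(1-\gamma)$, then $G\ge P/8$. Together with Theorem 1, this shows that the worst-case cost per control step is $\exp(P^{\Theta(1)})$ as $P\to\infty$.

The same examples show that neither structural hypothesis can simply be deleted. At $\gamma=1$, the lower bound is exponential in $T$. Rescaling the state makes it exponential in the diameter at a fixed cost slope.

## VI. Conclusions

For bounded systems with Lipschitz costs, a known exponential tracking controller makes the optimal entropy-regularized feedback exactly samplable, with unmatched disturbances included. The expected cost per step does not grow with the horizon. The mechanism is the augmented importance sampler of RMPPI, repeated along a cascade of nominal systems.

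The theorem has limits. It bounds expected cost and gives no hard deadline. It samples the randomized optimal policy, whereas MPPI usually applies a mean input. In a given application, $P$ may itself grow with the dimension. We have not determined the exact power of $P$, and we do not treat unbounded state spaces with confining costs or controllers that track only locally.

## References

[1] M. S. Gandhi, B. Vlahov, J. Gibson, G. Williams, E. A. Theodorou, "Robust model predictive path integral control: Analysis and performance guarantees," *IEEE Robot. Autom. Lett.*, 2021.

[2] G. Williams, P. Drews, B. Goldfain, J. M. Rehg, E. A. Theodorou, "Information-theoretic model predictive control: Theory and applications to autonomous driving," *IEEE Trans. Robot.*, 2018.

[3] H. J. Kappen, "Linear theory for control of nonlinear stochastic systems," *Phys. Rev. Lett.*, 2005.

[4] B. van den Broek, W. Wiegerinck, H. J. Kappen, "Risk sensitive path integral control," *UAI*, 2010.

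[5] H.-J. Yoon, H. Kim, "Stochastic stability of nonlinear MPPI via contraction theory and control Lyapunov functions," arXiv:2607.06945, 2026.

[6] C. Lei, D. Nešić, Y. Pu, "Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees," arXiv:2611.22142, 2026.

[7] C. Fiedler, G. Borghi, "Semi-global convergence and finite-sample error bounds for model predictive path integral control," arXiv:2611.26406, 2026.

[8] C. Pan, Z. Yi, J. Zhang, Z. Manchester, G. Qu, G. Shi, "Hybrid feedback sampling for sample-efficient model predictive control," arXiv:2608.19443, 2026.

[9] M. Kearns, Y. Mansour, A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, 2002.

[10] J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos, M. Valko, "Planning in entropy-regularized Markov decision processes and games," *NeurIPS*, 2019.

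[11] M. Meunier, C. Reisinger, Y. Zhang, "Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo," preprint, 2025.

[12] T. Dam, "Second-order smooth planning with optimal-transport Bellman smoothing," arXiv:2609.06484, 2026.

[13] Y. Syed, G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," *ICML*, 2023.

[14] J. Rust, "Using randomization to break the curse of dimensionality," *Econometrica*, 1997.

[15] M. Broadie, P. Glasserman, "A stochastic mesh method for pricing high-dimensional American options," *J. Comput. Finance*, 2004.

[16] R. L. Bray, "A comment on 'Using randomization to break the curse of dimensionality'," *Econometrica*, 2022.

[17] S. Kuksin, A. Shirikyan, "Stochastic dissipative PDE's and Gibbs measures," *Comm. Math. Phys.*, 2000.

[18] M. Hairer, J. C. Mattingly, M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, 2011.

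[19] X. Bressaud, R. Fernández, A. Galves, "Decay of correlations for non Hölderian dynamics. A coupling approach," *Electron. J. Probab.*, 1999.

[20] F. Comets, R. Fernández, P. A. Ferrari, "Processes with long memory: Regenerative construction and perfect simulation," *Ann. Appl. Probab.*, 2002.

[21] Ş. Nacu, Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

[22] M. Huber, "Nearly optimal Bernoulli factories for linear functions," *Combin. Probab. Comput.*, 2016.

[23] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, 2006.

[24] P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, X. Warin, "Branching diffusion representation of semilinear PDEs and Monte Carlo approximation," *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.

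[25] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," *STOC*, 2017.

[26] A. Lee, A. Doucet, K. Łatuszyński, "Perfect simulation using atomic regeneration with application to sequential Monte Carlo," preprint, 2014.
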